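# Graded Backward Error for a QZ Iteration with Shift Reset and Min-Max Elementwise Stability of the Corresponding Root Finder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tisseur and Van Barel showed that their polynomial root finder is min-max elementwise backward stable, assuming that the QZ algorithm commits a graded backward error on a tropically scaled companion pencil. We prove this assumption for the complex single-shift QZ iteration with Rayleigh or Wilkinson shifts, provided that one entry is reset at each step of the bulge chase by a formula that is an identity in exact arithmetic. Suppose that the iteration stops after $N$ sweeps without overflow or underflow, and that the unit roundoff $u$ is below a threshold depending only on $N$ and the degree $d$. Then the min-max backward error is at most $K(d)Nu$, whatever the magnitudes of the coefficients. We obtain $K(d)=d^{O(d)}$ for these shifts, and $K(d)=e^{O(\sqrt d)}$ for arbitrary shifts that obey a fixed computable cap. The same results hold without the reset when the ratio of the extreme tropical roots is $O(1/u)$. A quartic example shows that, beyond this range and without the reset, the assumption can fail in the standard model of rounding errors. Convergence of the iteration is not addressed.

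*Keywords:* zeros of polynomials, min-max backward error, tropical roots, QZ algorithm, graded matrices, shift blurring

## 1. Introduction

Let $\widehat{\mathbf z}=[\hat z_1,\dots,\hat z_d]$ be computed approximations to the zeros of
$$p(z)=\sum_{i=0}^d p_iz^i,\qquad d\ge2,\quad p_0p_d\neq0,$$
and write $p_d\prod_k(z-\hat z_k)=\sum_i\tilde p_iz^i$. The min-max elementwise backward error of Tisseur and Van Barel [13] is
$$\eta(\widehat{\mathbf z})=\inf_{\mu\neq0}\ \max_{0\le i\le d}\frac{|p_i-\mu\tilde p_i|}{\tilde\gamma_i},$$
where $\log\tilde\gamma_i$ is the height at $i$ of the Newton polygon of $p$. This measure is more demanding than the normwise backward error, for which stable algorithms are known [1]. It is less demanding than the error relative to $|p_i|$, which no algorithm can keep small [7]. Its relation to mixed elementwise stability is studied in [12]. The Newton polygon also underlies the root finder of [6], which does not use the QZ algorithm.

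The root finder of [13] scales a companion pencil to a form $A-zB$ in which $A$ has entries of modulus at most one and $B$ is diagonal and graded. It then calls the QZ algorithm [8], with a deflation rule that never declares a finite eigenvalue infinite. The main result, [13, Thm. 2], is that $\eta(\widehat{\mathbf z})=O(u)$ under [13, Assumption 1]. That assumption says that the computed generalized Schur form is exact for a pencil
$$(A+\Delta A)-z(I+E)B,\qquad \|\Delta A\|,\ \|E\|=O(u).\tag{1.1}$$
In other words, each column of $B$ is perturbed relative to its own size. The usual analysis of the QZ algorithm gives only $\|E\|=O(u\kappa)$, where $\kappa$ is the ratio of the largest to the smallest tropical root of $p$. The evidence for (1.1) has been numerical [13, 14], and Pérez [9] recently recorded the question as open.

We prove (1.1), and so remove the assumption from the stability theorem, for a single-shift QZ iteration that differs from the usual one by the assignment
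$$h_{j+1,j}\leftarrow\sigma\,t_{j+1,j}\tag{1.2}$$
after each left rotation. Here $H-zT$ is the current pencil and $\sigma$ is the shift. The assignment changes nothing in exact arithmetic and costs one multiplication. Suppose that the iteration stops after $N$ sweeps without overflow or underflow, and let $C$ denote an absolute constant. Theorem 1 gives the following bounds, for $u$ below a threshold that depends only on $d$, $N$ and, in the second case, $\Theta$.

- For Rayleigh and Wilkinson shifts, $\eta(\widehat{\mathbf z})\le(Cd)^{14\ell+5}Nu$, where $\ell\le d$ is the number of distinct tropical roots.
- For arbitrary shifts that obey a computable cap with parameter $\Theta\ge1$, $\eta(\widehat{\mathbf z})\le Cd^{17}\Theta^2e^{4\pi\sqrt d}Nu$. The exponential factor can be replaced by a power of $d$ if every annulus $x\le|z|<ex$ contains $O(\log d)$ zeros.

The theorem also covers the iteration without (1.2), with bounds of the same form when $\kappa=O(1/u)$. Theorem 2 shows that, for (1.1), this restriction cannot be removed in the standard model of rounding errors. The constants are large worst-case constants and we have not optimized the exponents. What matters is that they do not depend on the magnitudes of the coefficients.

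Several ideas come from earlier work. That rounding errors can alter the shift carried by a bulge is the shift blurring of Watkins [15]. Reading the shift as the pole $h_{j+1,j}/t_{j+1,j}$, and each rotation as a step of subspace iteration, comes from the pole-swapping view of the QZ algorithm [2, 3]. Using an exact identity to avoid a cancellation is in the spirit of the zero-shift QR algorithm of Demmel and Kahan [4]. For earlier work on graded eigenvalue problems, see [11].

Section 2 describes the scaled pencil and shows, with an explicit constant, that (1.1) implies min-max stability. In section 3 we find circles on which the resolvent of the pencil is not too large. The algorithm is stated in section 4 and analysed in section 5. Section 6 contains the example for the iteration without reset, and section 7 concludes.

Throughout, $\|\cdot\|$ is the 2-norm. The constants implied by $\lesssim$ and $O(\cdot)$ in the statements and proofs are absolute.

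**Example 1.** Let $|p_i|=K^{-i(i+1)/2}$ with $K>1$. The tropical roots are $K,K^2,\dots,K^d$, so the usual bound $u\kappa=uK^{d-1}$ is unbounded in $K$. With (1.2) and Wilkinson shifts, Theorem 1(a) gives $\eta(\widehat{\mathbf z})\lesssim d^{19}Nu$ for all $K\ge Cd^7$, with a threshold on $u$ that does not depend on $K$.

## 2. Min-max backward error and the scaled companion pencil

The tropical roots $0<\tau_1\le\dots\le\tau_d$ of $p$, repeated according to multiplicity, are defined by
$$\mathtt tp(r):=\max_i|p_i|r^i=|p_d|\prod_{j=1}^d\max\{r,\tau_j\},\qquad r>0.$$
We put $\kappa=\tau_d/\tau_1$. The weights in the definition of $\eta$ are [13, section 3]
$$\tilde\gamma_i=\min_{r>0}\frac{\mathtt tp(r)}{r^i}=|p_d|\,\tau_{i+1}\cdots\tau_d.$$
We have $|p_i|\le\tilde\gamma_i$, with equality if $i\in\{0,d\}$ or $\tau_i<\tau_{i+1}$.

Let $b_j=1/\tau_{d+1-j}$, so that $b_1\le\dots\le b_d$, and let $\alpha_j=p_{d-j}/(\sqrt2\,\tilde\gamma_{d-j})$. After its artificial infinite eigenvalue has been deflated, the scaled pencil of [13, (4.5)] is $L(z)=A-zB$ with
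$$A=\begin{bmatrix}-\alpha_1&\cdots&-\alpha_{d-1}&-\alpha_d\\1&&&\\&\ddots&&\\&&1&0\end{bmatrix},\qquad B=\operatorname{diag}(\alpha_0b_1,b_2,\dots,b_d).\tag{2.1}$$
Here $|\alpha_j|\le1/\sqrt2$, with equality if $j\in\{0,d\}$ or $b_j<b_{j+1}$. We set
$$a=2\sqrt d$$
and note that $1+\|A\|_F\le a$.

The matrix $L(z)$ maps the vector with entries $z^{d-j}b_{j+1}\cdots b_d$ to $-p(z)e_1/(\sqrt2|p_0|)$. Hence $\det L(z)=\pm p(z)/(\sqrt2|p_0|)$.

Part (b) of the next lemma is the implication proved in [13, Thm. 2], with its dependence on $d$ made explicit.

**Lemma 1.**

(a) *If $z\ne0$ and $p(z)\neq0$, then $\|L(z)^{-1}\|\lesssim d^2\max\{1,\mathtt tp(|z|)/|p(z)|\}$.*

(b) *If $\|\Delta A\|,\|E\|\le\epsilon\le d^{-3/2}/4$, then the eigenvalues $\widehat{\mathbf z}$ of $(A+\Delta A)-z(I+E)B$ satisfy $\eta(\widehat{\mathbf z})\lesssim d^{5/2}\epsilon$.*

*Proof.* Let $r=|z|>0$ and $W=\operatorname{diag}(w_j)$ with $w_j=\max\{1,rb_j\}$. Then $\det W=\mathtt tp(r)/|p_0|$. Let $k$ be the largest index with $rb_k\le1$, or $k=1$ if there is none. Let $K$ be the matrix $L(z)W^{-1}$ with its first row replaced by $e_k^T$. The system $Kx=f$ is solved by $x_k=f_1$ and
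$$x_{j-1}=f_j+\frac{zb_j}{w_j}x_j\quad(2\le j\le k),\qquad x_j=\frac{w_j}{zb_j}\Big(\frac{x_{j-1}}{w_{j-1}}-f_j\Big)\quad(j>k).$$
All multipliers have modulus at most one, and $|w_j/(zb_j)|=1$ for $j>k$. Thus $|\det K|=1$ and the entries of $K^{-1}$ have modulus at most one. In particular $\|K^{-1}\|_F\le d$ and $\|K^{-1}e_1\|\le\sqrt d$.

Now $L(z)W^{-1}=K+e_1v^T$ with $\|v\|\le3\sqrt d$. Taking determinants gives
$$|1+v^TK^{-1}e_1|=\frac{|p(z)|}{\sqrt2\,\mathtt tp(r)}.$$
Part (a) follows from the Sherman–Morrison formula and $\|W^{-1}\|\le1$.

For (b), let $G=(\Delta A-zEB)W^{-1}$. Then $\|G\|\le2\epsilon$, and the trace norm of $K^{-1}G$ is at most $2d^{3/2}\epsilon\le1/2$. Therefore
$$\frac{\det(K+G+e_1v^T)}{\det K}=\det(I+K^{-1}G)\big(1+v^T(K+G)^{-1}e_1\big)=\big(1+O(d^{3/2}\epsilon)\big)\big(1+v^TK^{-1}e_1+O(d^2\epsilon)\big).$$
This differs from $1+v^TK^{-1}e_1$ by $O(d^{5/2}\epsilon)$. So a constant multiple $\hat p$ of the perturbed determinant satisfies $|\hat p(z)-p(z)|\lesssim d^{5/2}\epsilon\,\mathtt tp(|z|)$ for all $z\ne0$. Cauchy's estimate on the circle that minimizes $\mathtt tp(r)/r^i$ gives $|\hat p_i-p_i|\lesssim d^{5/2}\epsilon\,\tilde\gamma_i$. ∎

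## 3. Connection between the resolvent and the zeros of $p$

We need circles, at every scale, on which $|p|$ is not much smaller than $\mathtt tp$. Define
$$\nu(r)=\max\Big\{1,\ \frac{\mathtt tp(r)}{\min_{|z|=r}|p(z)|}\Big\}.$$
We call $\chi\ge1$ *admissible* for $p$ if for every $x>0$ there is an $r$ with $x\le r/\nu(r)$ and $r\nu(r)\le\chi x$. Part (a) below uses the classical device of averaging over the radius.

**Lemma 2.**

(a) *If every annulus $x\le|z|<e^hx$ contains at most $n$ zeros of $p$, then $\exp(h+\pi^2n/h)$ is admissible. In particular, $e^{2\pi\sqrt d}$ is admissible for every $p$.*

(b) *Let $p_i=p_i^0(1+\delta\xi_i)$, where $p^0$ is fixed, $0<\delta\le1/2$, and the $\xi_i$ are independent and uniform in the unit disc. For $0<\theta<1$, the number $100\big(36d^3/(\theta\delta^2)\big)^2$ is admissible with probability at least $1-\theta$.*

*Proof.* (a) Let $\lambda_k$ be the zeros of $p$ and $\phi(s)=\log\coth(|s|/2)$, so that $\int_{\mathbb R}\phi=\pi^2/2$. Since $\mathtt tp(r)\le\max_{|z|=r}|p(z)|$,
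$$\log\nu(r)\le\sum_k\log\frac{r+|\lambda_k|}{\big|r-|\lambda_k|\big|}=\sum_k\phi(\log r-\log|\lambda_k|).$$
For a half-open interval $J$ of length $h$ it follows that
$$\int_J\log\nu(e^s)\,ds\le\int_{\mathbb R}\phi(y)\,\#\{k:\log|\lambda_k|\in J-y\}\,dy\le\frac{\pi^2n}2.$$
Hence $\log\nu(e^s)\le h':=\pi^2n/(2h)$ for some $s\in J$. Take $J=[\log x+h',\log x+h'+h)$ and $r=e^s$. For the last claim take $n=d$ and $h=\pi\sqrt d$.

(b) Write $M=\mathtt tp^0(r)$, so that $\mathtt tp(r)\le3M/2$, and let $r$ range over the integer powers of $100$. Suppose that $r$ differs from every tropical root of $p^0$ by a factor of at least $10$. Then the terms $|p_i^0|r^i$ are at most $10^{-|i-i_0|}M$, where $i_0$ is the dominant index. Hence $|p(z)|\ge M/2-M/3$ on $|z|=r$, and $\nu(r)\le9$.

At most $d$ other radii remain. For each of them, take $0<y\le1$ and $\lceil3\pi d^2/(2y)\rceil\le6d^2/y$ equally spaced points on the circle. Since $|zp'(z)|\le3d^2M/2$, the event $\min|p|\le yM$ forces $|p|\le2yM$ at one of these points. By conditioning on all $\xi_i$ but the dominant one, this has probability at most $(2y/\delta)^2$ at each point.

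With $y=\theta\delta^2/(24d^3)$, a union bound shows that $\nu(r)\le\nu_0:=36d^3/(\theta\delta^2)$ for all powers of $100$, with probability at least $1-\theta$. Given $x$, choose such a power in $[\nu_0x,100\nu_0x]$. ∎

Put
$$R(r)=4\Big(1+a\max_{|z|=r}\|L(z)^{-1}\|\Big).$$
Since $zB=A-L(z)$,
$$a\|L(z)^{-1}\|,\quad\|rBL(z)^{-1}\|,\quad\|rL(z)^{-1}B\|\ \le\ R(r)/4\qquad\text{on }|z|=r.\tag{3.1}$$
Lemma 1(a) gives $R(r)\lesssim d^{5/2}\nu(r)$. So if $\chi$ is admissible, there is a number $\Lambda\lesssim d^5\chi$ such that
$$\text{for every }x>0\text{ there is an }r\text{ with }\ [r/R(r),\,rR(r)]\subset[x,\Lambda x].\tag{3.2}$$

## 4. A root solver based on the QZ iteration with shift reset

A *window* is the index range $[m_0,m]$, $m_0<m$, of a maximal unreduced diagonal block of the Hessenberg matrix $H$. Windows may be treated in any order.

**Algorithm 1.** *Computes all zeros of $p$.*

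1. Form $A$ and $B$ as in (2.1). Set $H=A$ and $T=B$.
2. While $H$ is not triangular, choose a window $[m_0,m]$ and a shift $\sigma$, and perform a *sweep*. A sweep consists of the following two steps for $j=m_0,\dots,m-1$.
   - $(\mathrm L_j)$ Let $(x,y)=(h_{jj}-\sigma t_{jj},\,h_{j+1,j})$ if $j=m_0$, and $(x,y)=(h_{j,j-1},\,h_{j+1,j-1})$ otherwise. Let $\varrho'=(|x|^2+|y|^2)^{1/2}$. Multiply rows $j,j+1$ of $H$ and $T$ by $\frac1{\varrho'}\begin{bmatrix}\bar x&\bar y\\-y&x\end{bmatrix}$. If $j>m_0$, set $h_{j+1,j-1}=0$. **Reset:** $h_{j+1,j}\leftarrow\sigma t_{j+1,j}$.
   - $(\mathrm R_j)$ Let $(\beta,t)=(t_{j+1,j},t_{j+1,j+1})$, $\varrho=(|\beta|^2+|t|^2)^{1/2}$, $c=t/\varrho$ and $s=\beta/\varrho$. Multiply columns $j,j+1$ of $H$ and $T$ by $\begin{bmatrix}c&\bar s\\-s&\bar c\end{bmatrix}$, and set $t_{j+1,j}=0$.

   After the sweep, set negligible subdiagonal entries of $H$ to zero.
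3. Return $\hat z_j=h_{jj}/t_{jj}$, $j=1,\dots,d$.

Without the reset, this is the root finder of [13] with the usual complex single-shift QZ iteration. No diagonal entry of $T$ is ever set to zero. Any test for negligibility may be used as long as it accepts only entries of modulus $O(u)\|H\|_F$. This includes the three tests compared in [10]. To treat both variants together we put
$$\vartheta=1\ \text{ with the reset},\qquad\vartheta=1+u\kappa\ \text{ without it}.$$

**Arithmetic.** We use the standard model [5]: every operation has relative error $O(u)$, and there is no overflow or underflow. The entries of a computed rotation then have relative errors $O(u)$ with respect to the exact rotation defined by the same stored pair. A rotated entry $g_1\xi_1+g_2\xi_2$ is computed with error $O(u)(|g_1\xi_1|+|g_2\xi_2|)$. We take the nonzero entries in step 1 to be formed with relative errors $O(du)$, as they are when the tropical roots have relative errors $O(u)$.

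**Shifts.** We consider two classes. Let $H_2-zT_2$ be the trailing $2\times2$ subpencil of the window, let $M=H_2T_2^{-1}$, and put
$$\omega=\max\big\{|h_{m-1,m}/t_{mm}|,\ |h_{mm}/t_{mm}|,\ |M_{21}|,\ |M_{22}|\big\}.$$

- The shifts are *local* if $|\sigma|\le16\tau_1$ in the first sweep and $|\sigma|\le16\omega$ in every later sweep.
- The shifts are *$\Theta$-capped*, where $\Theta\ge1$, if $|\sigma|\,\|T(1{:}m,1{:}m)\|\le\Theta$ in every sweep.

The Rayleigh shifts $h_{mm}/t_{mm}$ and $M_{22}$ are local. So is the Wilkinson shift, which is the eigenvalue of $M$ nearest to either of them. To see this, note that
$$\det M=M_{11}\frac{h_{mm}}{t_{mm}}-M_{21}\frac{h_{m-1,m}}{t_{mm}},\qquad\text{so that}\qquad|\det M|\le\omega|M_{11}|+\omega^2.$$
If $|M_{11}|\le2\omega$, the smaller eigenvalue has modulus at most $\sqrt3\,\omega$. Otherwise the trace shows that the larger eigenvalue has modulus at least $|M_{11}|/4$, and then the smaller has modulus at most $6\omega$. The Wilkinson shift therefore has modulus at most $8\omega$.

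In the first sweep all these shifts vanish, except that for $d=2$ the Wilkinson shift is the smaller zero of a quadratic and has modulus at most $2\tau_1(1+O(u))$. The factor $16$ leaves room for errors in computing $\sigma$. It can always be enforced by a truncation that is inactive in exact arithmetic.

We call the ratio $\sigma_j=h_{j+1,j}/t_{j+1,j}$ of the stored entries just before $(\mathrm R_j)$ the *effective shift* at position $j$. In exact arithmetic it equals $\sigma$.

**Lemma 3.** *Suppose that $du$ is sufficiently small and that, in a sweep with shift $\sigma$, we have $\|H\|\le a$ throughout and $|t_{jj}|\ge b_1/3$ before each $(\mathrm L_j)$. Then $\sigma_j$ is well defined and*
$$|\sigma_j|\le2|\sigma|+O(a^3\vartheta\tau_1).\tag{4.1}$$
*Moreover, the reset value of $h_{j+1,j}$ differs from the exactly rotated value by $O(ua)$.*

*Proof.* Let $\beta'$ be the computed value of $t_{j+1,j}$ after $(\mathrm L_j)$, and let $t_{jj}$ be the value before $(\mathrm L_j)$. Then
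$$\beta'=-y\,t_{jj}(1+O(u))/\varrho'.$$
Put $\sigma_{m_0-1}=\sigma$. We claim that $\beta'\neq0$, and that both the exactly rotated and the computed value of $h_{j+1,j}$, before any reset, have the form
$$\sigma_{j-1}\beta'(1+O(u))+O(ua)\,|\beta'/t_{jj}|.\tag{4.2}$$

For $j=m_0$ we have $y\ne0$ and $x=h_{jj}(1+O(u))-\sigma t_{jj}(1+O(u))$. The exactly rotated entry is $y(x-h_{jj})/\varrho'$, and it is computed with error $O(u)|y|(|x|+|h_{jj}|)/\varrho'$. This gives (4.2).

Let $j>m_0$. Just before $(\mathrm R_{j-1})$, rows $j,j+1$ and columns $j-1,j$ of $H$ and $T$ are
$$\begin{bmatrix}h_0&h_1\\0&h_2\end{bmatrix},\qquad\begin{bmatrix}\beta&t\\0&0\end{bmatrix},\qquad h_0=\sigma_{j-1}\beta,\quad h_2\ne0,\quad\beta\neq0.$$
Step $(\mathrm R_{j-1})$ gives $t_{jj}=\varrho(1+O(u))$ and turns the first block into $\begin{bmatrix}x&x'\\y&y'\end{bmatrix}$, where
$$\begin{aligned}x&=ch_0-sh_1+O(u)(|ch_0|+|sh_1|),&x'&=\bar sh_0+\bar ch_1+O(u)(|sh_0|+|ch_1|),\\y&=-sh_2(1+O(u)),&y'&=\bar ch_2(1+O(u)).\end{aligned}\tag{4.3}$$
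Thus $\beta'=\beta h_2(1+O(u))/\varrho'\ne0$. The exactly rotated entry is $(xy'-yx')/\varrho'$, and
$$xy'-yx'=h_0h_2+O(u)(|h_0h_2|+|sh_1h_2|),\qquad|xy'|+|yx'|\lesssim|h_0h_2|+|sh_1h_2|.$$
Since $|h_1|\le a$ and $|sh_2|/\varrho'\lesssim|\beta'/t_{jj}|$, the claim follows.

With the reset, $\sigma_j=\sigma(1+O(u))$ for all $j$, which gives (4.1). The exactly rotated entry has modulus at most $a$, and $|\beta'|\lesssim|t_{jj}|$. So (4.2) shows first that $|\sigma\beta'|\lesssim a$, and then that the reset value is within $O(ua)$ of that entry.

Without the reset, (4.2) gives $|\sigma_j|\le(1+O(u))|\sigma_{j-1}|+O(ua\tau_d)$. Summing over at most $d$ steps yields (4.1), because $dua\tau_d\le a^3u\kappa\tau_1$. ∎

## 5. Min-max backward error for Algorithm 1

For $g>1$, split the list $\tau_1\le\dots\le\tau_d$ into groups by cutting wherever $\tau_{j+1}\ge g\tau_j$. Let $\Sigma_g$ be the largest ratio of two tropical roots in the same group. If $p$ has $\ell$ distinct tropical roots, then $\Sigma_g\le g^{\ell-1}$.

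**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that Algorithm 1, with or without the reset and in the arithmetic of section 4, stops after $N$ sweeps. Suppose also that one of the following holds.*

(a) *The shifts are local, and $\rho=g\Sigma_g$ with $g=Cd^7\vartheta^2$.*

(b) *The shifts are $\Theta$-capped, and $\rho=Cd^6\chi\Theta\vartheta$ with $\chi$ admissible for $p$.*

*If $CNd^2\rho^3u\le1$, then there are unitary matrices $Q$ and $Z$ such that the final triangular pair is*
$$H=Q^*(A+\Delta A)Z,\qquad T=Q^*(I+E)BZ,\tag{5.1}$$
*with $\|\Delta A\|,\|E\|\lesssim Nd^2\rho^2u$. The computed zeros satisfy*
$$\eta(\widehat{\mathbf z})\lesssim Nd^{9/2}\rho^2u.$$

With the reset, we have $\rho\le(Cd^7)^\ell$ in case (a), and we may always take $\rho=Cd^6\Theta e^{2\pi\sqrt d}$ in case (b). These give the bounds in the introduction. Lemma 2 also describes two situations in which $\chi$ is polynomial in $d$. Without the reset, $\vartheta\le2$ whenever $\kappa\le1/u$.

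Assumption 1 of [13] is stated for the pencil of order $d+1$, before the infinite eigenvalue is deflated. The additional row is only multiplied by the right rotations. Its norm is at most $a$ in the first matrix and at most $b_1$ in the second, so its rounding errors also have the required form. Hence (5.1) gives that assumption.

The rest of this section proves the theorem. We first bound the backward error in terms of a growth factor, and then bound the growth factor for each class of shifts.

### 5.1. A growth factor

An *operation* is a step $(\mathrm L_j)$, a step $(\mathrm R_j)$, or a deflation. At each stage, let $Q$ and $Z$ be the products of the exact rotations defined by the stored pairs used so far. Then (5.1) defines $\Delta A$ and $E$ at that stage. Write
$$q_j=Qe_j,\qquad v_j=Ze_j,\qquad\mathcal X_k=\operatorname{span}(v_1,\dots,v_k),\qquad\mathcal Y_k=\operatorname{span}(q_1,\dots,q_k).$$
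The space $\mathcal X_k$ changes only at steps $(\mathrm R_k)$, and $\mathcal Y_k$ only at steps $(\mathrm L_k)$. The *growth factor* of $Z$ is
$$\max_j\max\big\{\|Bv_j\|/b_j,\ b_j\|v_j^*B^{-1}\|\big\}.$$

In sections 5.1–5.3 we fix a stage and assume that
$$\|\Delta A\|,\ \|E\|\le\epsilon\le\frac1{2d}\qquad\text{at this and all earlier stages}.\tag{5.2}$$
Then $\|H\|_F\le a$ and the smallest singular value of $T$ is at least $b_1/3$. So Lemma 3 applies up to and including the next operation. The phrase "so far" will include the matrix $Z$ produced by the next operation, since that matrix is determined by the current stored entries.

**Lemma 4.** *If all growth factors so far are at most $\rho$, then $\|\Delta A\|,\|E\|\lesssim Nd^2\rho^2u$ after the next operation.*

*Proof.* Step 1 contributes $O(d^{3/2}u)$. Each operation adds $O(ua)$ to $\|\Delta A\|$, where Lemma 3 accounts for the reset.

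Let $\delta T$ be the error committed in $T$ by one rotation. We claim that $\|\delta Te_i\|\lesssim u\rho b_i$ for all $i$. Before the rotation, and also after the exact rotation, column $i$ of $T$ has norm at most $2\rho b_i$ by (5.1). This proves the claim for a left rotation, and for column $j+1$ in step $(\mathrm R_j)$.

The error in column $j$ in step $(\mathrm R_j)$ is $O(u)(\|Te_j\|+|s|\,\|Te_{j+1}\|)$. The exactly rotated column is $cTe_j-sTe_{j+1}$, so $|s|\,\|Te_{j+1}\|\le4\rho b_j$. This proves the claim.

The rotation therefore changes $E$ by
$$Q\,\delta T\,Z^*B^{-1}=\sum_i(Q\,\delta Te_i)(v_i^*B^{-1}),$$
which has norm $O(d\rho^2u)$. There are fewer than $2dN$ rotations and $d$ deflations. ∎

Fix $k<d$. We call each execution of $(\mathrm R_k)$ a *passage*. Let $\mathcal X^{(i)}$ be the space $\mathcal X_k$ after the $i$th passage, so that $\mathcal X^{(0)}=\operatorname{span}(e_1,\dots,e_k)$. Let $\varsigma_i$ be the effective shift at that passage, and let $\Delta A_i,E_i$ be the perturbations just before it.

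Just before the passage, $H-\varsigma_iT$ is Hessenberg and its $(k+1,k)$ entry is exactly zero. After the exact rotation, $T$ is exactly triangular and nonsingular. Hence
$$\big(A+\Delta A_i-\varsigma_i(I+E_i)B\big)\mathcal X^{(i-1)}\subset\mathcal Y_k=(I+E_i)B\mathcal X^{(i)}.\tag{5.3}$$
Define $F_i$ by $A+F_i=(I+E_i)^{-1}(A+\Delta A_i)$. Then
$$(A+F_i-\varsigma_iB)\,\mathcal X^{(i-1)}\subset B\mathcal X^{(i)},\qquad\|F_i\|\le2a\epsilon.\tag{5.4}$$
Thus the computed iteration is a subspace iteration in which $A$ is perturbed and $B$ is not.

### 5.2. Capped shifts

The next lemma is a small-gain argument of the kind used in control theory. It does not require the circle to separate the first $k$ eigenvalues from the others. We write $\|B|_{\mathcal X}\|$ for the norm of the restriction of $B$ to a subspace $\mathcal X$.

**Lemma 5.** *Let $r>0$ and $R=R(r)<\infty$. Suppose that $\|F_i\|\le a/R$ and $|\varsigma_i|\le r/R$ for $i=1,\dots,n$.*

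(a) *If $rR\le a/b_k$, then $\|B|_{\mathcal X^{(n)}}\|\le aR/r$.*

(b) *If $r/R\ge a/b_{k+1}$, then $\|v^*B^{-1}\|\le(rR/a)\|v\|$ for all $v\perp\mathcal X^{(n)}$.*

*Proof.* (a) Given $x_0\in\mathcal X^{(0)}$, use (5.4) to define $x_i\in\mathcal X^{(i)}$ by
$$rBx_i=(A+F_i-\varsigma_iB)x_{i-1}.$$
Let $x(\zeta)=\sum_{i=0}^nx_i\zeta^{-i}$. Then
$$L(r\zeta)x(\zeta)=-r\zeta Bx_0+\sum_{i=1}^n(\varsigma_iB-F_i)x_{i-1}\zeta^{1-i}+Ax_n\zeta^{-n}.$$
Let $U$ be the larger of $a(\sum_i\|x_i\|^2)^{1/2}$ and $r(\sum_i\|Bx_i\|^2)^{1/2}$. We have $r\|Bx_0\|\le rb_k\|x_0\|\le U/R$. By Parseval's identity, the right-hand side above has $L^2$ norm at most $3U/R+a\|x_n\|$ on the unit circle. By (3.1),
$$U\le\frac R4\Big(\frac{3U}R+a\|x_n\|\Big),\qquad\text{that is,}\qquad U\le aR\|x_n\|.$$
In particular the linear map $x_0\mapsto x_n$ is injective, and hence onto $\mathcal X^{(n)}$. Finally, $r\|Bx_n\|\le U\le aR\|x_n\|$.

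(b) Let $y_n^*=v^*B^{-1}$, so that $y_n\perp B\mathcal X^{(n)}$. For $i=n,\dots,1$ define $y_{i-1}$ by
$$ry_{i-1}^*B=y_i^*(A+F_i-\varsigma_iB).$$
By (5.4), $y_i\perp B\mathcal X^{(i)}$ for all $i$. The first $k$ entries of $y_0$ therefore vanish, and $\|y_0^*B\|\ge b_{k+1}\|y_0\|$. With $y(\zeta)=\sum_{i=0}^ny_i^*\zeta^i$,
$$y(\zeta)L(r\zeta)=y_0^*A+\sum_{i=1}^ny_i^*(\varsigma_iB-F_i)\zeta^i-rv^*\zeta^{n+1}.$$
Let $U$ be the larger of $a(\sum_i\|y_i\|^2)^{1/2}$ and $r(\sum_i\|y_i^*B\|^2)^{1/2}$. Then $\|y_0^*A\|\le aU/(rb_{k+1})\le U/R$. As in (a), we get $U\le(R/4)(3U/R+r\|v\|)$. Hence $a\|y_n\|\le U\le rR\|v\|$. ∎

**Lemma 6.** *Suppose that the shifts are $\Theta$-capped and that $\epsilon\le1/\Lambda$, with $\Lambda$ as in (3.2). Then all growth factors so far are $O(d\Lambda\Theta\vartheta)$.*

*Proof.* For every circle supplied by (3.2) we have $4\le R$ and $R^2\le\Lambda$. Hence $\|F_i\|\le2a/\Lambda\le a/R$.

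Consider a sweep with window $[m_0,m]$. From its start onwards the space $\mathcal X_m$ never changes, because either $m=d$ or $h_{m+1,m}$ is and remains zero. By (5.1), $\|B|_{\mathcal X_m}\|\le2\|T(1{:}m,1{:}m)\|$. Also $\|B\|=1/\tau_1$. So (4.1) shows that every effective shift $\varsigma$ in this sweep satisfies
$$|\varsigma|\,\|B|_{\mathcal X_m}\|\le\Theta',\tag{5.5}$$
for a fixed $\Theta'$ with $a\le\Theta'\lesssim a^3\Theta\vartheta$.

Fix $k<d$ and apply (3.2) with $x=a/(\Lambda b_k)$. If all effective shifts so far at position $k$ have modulus at most $x$, then Lemma 5(a) gives $\|B|_{\mathcal X_k}\|\le a/x=\Lambda b_k$. Otherwise one of them exceeded $x$, in a sweep with $m>k$. Since $\mathcal X_k\subset\mathcal X_m$ from then on, (5.5) gives $\|B|_{\mathcal X_k}\|\le\Theta'/x$. In both cases
$$\|Bv_k\|\le(\Lambda\Theta'/a)\,b_k.$$

Next apply (3.2) with $x=\Theta'/b_{k+1}$. For $m>k$, the Courant–Fischer theorem gives $\|B|_{\mathcal X_m}\|\ge b_m\ge b_{k+1}$. So, by (5.5), all effective shifts at position $k$ have modulus at most $x$. Lemma 5(b) gives
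$$\|v_{k+1}^*B^{-1}\|\le(\Lambda\Theta'/a)/b_{k+1}.$$
The remaining bounds, $\|Bv_d\|\le b_d$ and $\|v_1^*B^{-1}\|\le\sqrt2/b_1$, are immediate. ∎

**Remark.** Under the same bound on $\epsilon$, a cap with $\Theta\ge a\Lambda$ allows the shift to be an eigenvalue $\lambda$ of least modulus of the leading $m\times m$ subpencil $H_{11}-zT_{11}$. If $\lambda\ne0$, take the circle given by (3.2) for $x=|\lambda|/\Lambda$. On it, $\|(H-zT)^{-1}\|\le R/a$ by (3.1) and (5.1). The diagonal block $(H_{11}-zT_{11})^{-1}$ is analytic inside the circle, so Cauchy's estimate gives $\|H_{11}^{-1}T_{11}H_{11}^{-1}\|\le R/(ar)$. Hence $|\lambda|\,\|T_{11}\|\le a\Lambda$.

### 5.3. Local shifts

Local shifts need not obey a cap. We show instead that they cannot cross a wide gap between tropical roots.

**Lemma 7.** *There is an absolute constant $C_1$ such that the following holds with $\Gamma=C_1a^5\vartheta$. Suppose that the shifts are local, that $g\ge36a^3\Gamma^2$, and that $\epsilon\le1/g$. Then all growth factors so far are at most $3a\Sigma_g$.*

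*Proof.* Fix $k$ with $b_{k+1}\ge gb_k$, and partition all matrices after row and column $k$, with $B=\operatorname{diag}(B_1,B_2)$. The implied constants below do not depend on $C_1$.

Since $|\alpha_k|=1/\sqrt2$, back substitution gives $\|A_{11}^{-1}\|\le\sqrt{k+2}\le a$. Hence $S_*=A_{21}A_{11}^{-1}$ has norm at most $a$. We prove the following statements by induction on the passage number $i\ge1$.

1. $|\varsigma_i|\le\Gamma/b_{k+1}$.
2. $B\mathcal X^{(i)}$ is the range of $\begin{bmatrix}I\\S_i\end{bmatrix}$, where $\|S_i-S_*\|\le1/\Gamma$.
3. At the end of the sweep containing passage $i$, $|h_{k+1,k}/t_{kk}|\lesssim a^4\vartheta/b_{k+1}$.

With $S_0=0$, statement 2 implies $\|S_i\|\le2a$ for all $i\ge0$.

*Consequences of $\|S\|\le2a$.* Suppose that $B\mathcal X_k$ is the range of $\begin{bmatrix}I\\S\end{bmatrix}$ with $\|S\|\le2a$. Then $\mathcal X_k$ is the range of $\begin{bmatrix}I\\P\end{bmatrix}$, where $P=B_2^{-1}SB_1$ and $\|P\|\le2a/g$. A vector $v\perp\mathcal X_k$ has the form $v^*=\xi^*[-P,\ I]$, and then $v^*B^{-1}=\xi^*B_2^{-1}[-S,\ I]$. Therefore
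$$\|B|_{\mathcal X_k}\|\le3ab_k,\qquad\|v^*B^{-1}\|\le\frac{3a}{b_{k+1}}\|v\|\quad(v\perp\mathcal X_k).\tag{5.6}$$

For such a $v$, the first block of $Bv$ has norm at most $(2a/g^2)\|B_2\xi\|$. It follows that $\|[-S,\ I]Bv\|\ge\|Bv\|/4$. The matrix $[-S,\ I]$ annihilates $B\mathcal X_k$ and has norm at most $3a$. So $\operatorname{dist}(Bv,B\mathcal X_k)\ge\|Bv\|/(12a)$.

When $T$ is triangular, $|t_{k+1,k+1}|$ is the distance from $(I+E)Bv_{k+1}$ to $(I+E)B\mathcal X_k$. Also $T^{-1}=Z^*B^{-1}(I+E)^{-1}Q$. Hence, when $T$ is triangular,
$$\|T_{22}^{-1}\|\le6a/b_{k+1},\qquad\|Te_{k+1}\|\lesssim a\,|t_{k+1,k+1}|.\tag{5.7}$$

*Statement 1.* The first sweep has window $[1,d]$, so it contains the first passage. By (4.1),
$$|\varsigma_1|\lesssim a^3\vartheta\tau_1\le a^3\vartheta/b_{k+1}.\tag{5.8}$$
Let $i\ge2$, and let $[m_0,m]$ be the window of the sweep containing passage $i$. If $m>k+1$, then $T_2$ is a diagonal block of $T_{22}$, and (5.7) gives $\omega\le6a^2/b_{k+1}$.

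If $m=k+1$, then (5.7) bounds the first two numbers in the definition of $\omega$ by $6a^2/b_{k+1}$. The third is $M_{21}=h_{k+1,k}/t_{kk}$. Any sweep since the one containing passage $i-1$ had a window containing neither $k$ nor $k+1$, so these two entries have not changed. Statement 3 for $i-1$ therefore bounds $M_{21}$. The fourth number is
$$M_{22}=\frac{h_{mm}}{t_{mm}}-M_{21}\frac{t_{k,k+1}}{t_{k+1,k+1}},$$
which is $O(a^5\vartheta/b_{k+1})$ by (5.7).

In all cases (4.1) gives $|\varsigma_i|\lesssim a^5\vartheta/b_{k+1}$. This is statement 1 if $C_1$ is large enough.

*Statement 2.* Let $P=B_2^{-1}S_{i-1}B_1$. Then
$$(A+F_i-\varsigma_iB)\begin{bmatrix}I\\P\end{bmatrix}=\begin{bmatrix}A_{11}\\A_{21}\end{bmatrix}+\Phi,\qquad\|\Phi\|\le\frac{2a^2+4a+3a\Gamma}g\le\frac1{4a^2\Gamma}.$$
Let $\Phi_1,\Phi_2$ be the blocks of $\Phi$. The matrix $A_{11}+\Phi_1$ has an inverse of norm at most $2a$. So the displayed matrix has rank $k$, and by (5.4) its range is $B\mathcal X^{(i)}$. Thus $S_i$ exists, and
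$$S_i-S_*=(\Phi_2-S_*\Phi_1)(A_{11}+\Phi_1)^{-1}$$
has norm at most $4a^2\|\Phi\|\le1/\Gamma$.

*Statement 3.* Let $T^\circ$ be the triangular matrix before the step $(\mathrm L_k)$ that precedes passage $i$, and let $\psi$ be the modulus of the sine in that step. In the notation of $(\mathrm R_k)$, and using (5.7),
$$|\beta|\lesssim\psi|t^\circ_{kk}|,\qquad|t|\lesssim a|t^\circ_{k+1,k+1}|.$$
By (4.3), after $(\mathrm R_k)$ the entries of $H$ below the diagonal in column $k$ are $O(|\beta|(|\varsigma_it|+a)/\varrho)$. The same bound then holds for $h_{k+1,k}$ at the end of the sweep.

By (5.2), $|\det T|$ always lies within a factor $2$ of $|\det B|$. Steps $(\mathrm L_k)$ and $(\mathrm R_k)$ change only the diagonal entries $k$ and $k+1$. So the new entry $t_{kk}$, which is not changed again in this sweep, satisfies $|t^\circ_{kk}t^\circ_{k+1,k+1}|\lesssim|t_{kk}|\varrho$. Combining these estimates with (5.7),
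$$\Big|\frac{h_{k+1,k}}{t_{kk}}\Big|\lesssim\psi\,\frac{|\varsigma_it|+a}{|t^\circ_{k+1,k+1}|}\lesssim\psi\Big(a|\varsigma_i|+\frac{a^2}{b_{k+1}}\Big).\tag{5.9}$$

For $i=1$, statement 3 follows from $\psi\le1$ and (5.8). Let $i\ge2$. The number $\psi$ is the distance from the new vector $q_k$ to the old space $\mathcal Y_k$. By (5.1), the old space is $(I+E^\circ)B\mathcal X^{(i-1)}$ with $\|E^\circ\|\le\epsilon$. By (5.3), the new space is $(I+E_i)B\mathcal X^{(i)}$. Hence
$$\psi\lesssim\|S_i-S_{i-1}\|+\epsilon\lesssim1/\Gamma.$$
By statement 1, the right-hand side of (5.9) is $O(a^2/b_{k+1})$. This completes the induction. Statement 3 is needed only in a later sweep, by which time (5.2) is available for the whole sweep to which it refers.

Thus (5.6) holds so far at every $k$ with $b_{k+1}\ge gb_k$. Given $j$, let $k'<j\le k$, where $k'$ and $k$ are consecutive among these indices together with $0$ and $d$. Then $v_j\in\mathcal X_k$, $v_j\perp\mathcal X_{k'}$, and $b_k\le\Sigma_gb_{k'+1}$. The first bound in (5.6) is trivial at the index $d$, and the second is trivial at the index $0$. Hence $\|Bv_j\|\le3a\Sigma_gb_j$ and $\|v_j^*B^{-1}\|\le3a\Sigma_g/b_j$. ∎

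### 5.4. Proof of Theorem 1

We show by induction over the operations that (5.2) holds with $\epsilon=1/\rho$. It holds after step 1, where the errors are $O(d^{3/2}u)$.

Suppose that it holds up to some stage. If $C$ is large enough, then Lemma 7 applies in case (a) and Lemma 6 applies in case (b). In either case all growth factors so far are at most $\rho$. By Lemma 4,
$$\|\Delta A\|,\ \|E\|\lesssim Nd^2\rho^2u$$
after the next operation, with an implied constant that does not depend on $C$. Since $CNd^2\rho^3u\le1$, both norms are at most $1/\rho$ for $C$ large. This completes the induction and proves (5.1) with the stated bounds.

The errors in the final divisions are relative perturbations of the diagonal of $H$, and they add $O(ua)$ to $\|\Delta A\|$. Lemma 1(b) now gives the bound on $\eta(\widehat{\mathbf z})$. ∎

## 6. An example for the iteration without reset

Without the reset, one rounding error at the top of the pencil can change the effective shift by about $u\tau_d$. We show that this can destroy the graded structure of the backward error as soon as $u\kappa$ is large.

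**Theorem 2.** *Let*
$$p(z)=1+z-\delta^2z^3+\tfrac14u\delta^3z^4,\qquad\text{so that}\qquad\kappa=\frac4{u\delta}.$$
*Apply Algorithm 1 without the reset, with Wilkinson shifts and the deflation test $|h_{j+1,j}|\le u\|H\|_F$. For all sufficiently small $u,\delta>0$ there are rounding errors of relative size at most $u$ for which the iteration stops after two sweeps, and every representation $T=Q^*(I+E)BZ$ of the final $T$ with unitary $Q,Z$ has*
$$\|E\|\ge\min\{1,\ u^2\kappa/96\}.$$

Thus $\|E\|/u$ is unbounded as $u\to0$ and $u\kappa\to\infty$.

*Proof.* All operations will be exact except three. Limits are taken as $(u,\delta)\to0$, and the signs of the vectors $q_j,v_j$ are immaterial. The tropical roots are $1,\ 1/\delta,\ 1/\delta,\ 4/(u\delta)$. With $w=1/\sqrt2$,
$$A=\begin{bmatrix}w&0&-w&-w\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix},\qquad B=\operatorname{diag}(wu\delta/4,\ \delta,\ \delta,\ 1).$$
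The polynomial has a real zero $\lambda=y/\delta$ with $y\to1$. Put $f=yu/4$. The equation $p(\lambda)=0$ reads $1-y^2(1-f)=-1/\lambda$.

*First sweep.* The shift is $0$, so the first rotation is defined by the pair $(w,1)$. Its cosine and sine differ from those for the pair $(w(1-f),1)$ by relative amounts at most $f/(1-f)\le u$. We let the two divisions that produce them commit exactly these errors. The sweep is then an exact sweep with shift $\lambda$, and it ends with $h_{43}=0$.

After the sweep, $\mathcal Y_k=B\mathcal X_k$ is spanned by the first $k$ columns of $A-\lambda B$. These columns are
$$c_1=(w(1-f),1,0,0)^T,\qquad c_2=(0,-y,1,0)^T,\qquad c_3=(-w,0,-y,1)^T,$$
and they satisfy
$$\frac{c_1}{1-f}+\frac{c_2}{y(1-f)}+c_3=\Big(0,\,0,\,\frac{-\delta}{y^2(1-f)},\,1\Big)^T.$$
Apply Gram–Schmidt orthogonalization to $c_1$, $c_2$ and this last vector, and then to their images under $B^{-1}$. This gives
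$$q_2\to\frac{(\sqrt2,-1,3,0)^T}{\sqrt{12}},\qquad q_3\to e_4,$$
$$v_2\to\frac{(0,-1,1,0)^T}{\sqrt2},\qquad v_3\to\frac{(0,-1,-1,2)^T}{\sqrt6},\qquad v_4\to\frac{(0,1,1,1)^T}{\sqrt3}.$$
The vector $v_1$ is the normalization of $\tilde v=e_1+\frac u{4(1-f)}e_2$. Hence $|h_{21}|\le\|A\tilde v-c_1\|\le u$, and $h_{21}$ is deflated.

In the remaining window $[2,3]$,
$$H_2\to\begin{bmatrix}-\sqrt{2/3}&-\sqrt2/3\\1/\sqrt2&-1/\sqrt6\end{bmatrix},\qquad T_2\to\begin{bmatrix}0&0\\0&2/\sqrt6\end{bmatrix}.$$
The last entries of $q_2$ and $v_2$ are exactly zero, so $t_{22}/\delta\to\sqrt{2/3}$ and $t_{23}=O(\delta)$.

*Second sweep.* One eigenvalue of $H_2-zT_2$ tends to $-1$ and the other to infinity, while $h_{33}/t_{33}$ and $M_{22}$ stay bounded. The Wilkinson shift therefore tends to $-1$. It is an exact eigenvalue of the window, so this sweep is the last.

The left rotation replaces $q_2$ by a vector $q$ with
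$$q+\sqrt{4/7}\,q_2-\sqrt{3/7}\,q_3\to0.$$
Thus $e_3^Tq\to-\sqrt{3/7}$, and the new entry $t_{24}=q^TBv_4$ tends to $1/\sqrt7$. We let the addition that forms $t_{24}$ commit the relative error $-u$. This affects no later operation.

The final $T$ is unitarily equivalent to $B-u\,t_{24}\,qv_4^T$. The minor of this matrix in rows and columns $3,4$ is
$$\delta-u\,t_{24}\big((e_3^Tq)(e_3^Tv_4)+O(\delta)\big)=\delta+u\big(\tfrac17+o(1)\big).$$
So the product of the two largest singular values of $T$ is at least $\delta+u/8$. For $(I+E)B$ this product is at most $(1+\|E\|)^2\delta$. Hence
$$(1+\|E\|)^2\ge1+\frac u{8\delta}=1+\frac{u^2\kappa}{32},$$
and the bound follows. ∎

The same argument applies to the pencil of order $d+1$ in [13, Assumption 1]. Its final triangular factor contains $T$ as a submatrix, and the two largest singular values of its second matrix are again $1$ and $\delta$.

The example has two limitations. Its rounding errors are allowed by the standard model, but we do not claim that they occur in IEEE arithmetic. Also, it refutes the assumption and not the accuracy of the zeros, since the error in $t_{24}$ does not affect them.

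## 7. Conclusions

The graded backward error assumed in [13] holds for the complex single-shift QZ iteration, with local or capped shifts, once the entry that carries the shift is reset at each step. When the iteration stops and $u$ is small enough in terms of the degree, the number of sweeps and the cap, the root finder is therefore min-max elementwise backward stable, with constants independent of the coefficients. Without the reset the same is true for $\kappa=O(1/u)$, and for Wilkinson shifts this is the largest range of $\kappa$ on which the assumption follows from the standard model.

We have not proved that the iteration converges, and we have not treated real double-shift sweeps or matrix polynomials. It remains open whether the constants can be made polynomial in $d$ for all $p$, and whether the zeros computed without the reset are min-max backward stable when $u\kappa$ is large.
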